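\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf Inference for Expected Shortfall Regression\\ without Density or Dimension Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected shortfall is a standard measure of tail risk. Its regression coefficients are usually estimated in two steps, the first being quantile regression. Wald and score intervals based on this estimator have been justified when the response has a regular conditional density and the number of covariates $p$ is fixed or is $o(\sqrt n)$. We remove both requirements. We construct a two-sided score-type interval, computed by linear programming, whose coverage is guaranteed for every $p\le n$ and all response distributions in the joint model, subject only to the Lindeberg condition for an oracle that knows the quantiles. We also prove a finite-sample normal approximation for the two-step estimator that involves no density. If the conditional quantile functions are H\"older of order $\kappa\in[0,1]$ at the level of interest, then under mild further conditions the estimator is asymptotically normal, and the interval has the oracle length, for $p=o(n^{\kappa/(1+\kappa)})$. In general the length is at most of order $n^{-1/2}+(p/n)^{(1+\kappa)/2}$, and $\kappa$ need not be known. This order is minimax over designs when $\kappa=1$, which covers densities bounded away from zero, and is minimax up to a logarithm when $\kappa<1$.
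\end{abstract}

\section{Introduction}\label{sec:intro}

Value-at-Risk reports a tail quantile of an outcome, and expected shortfall (ES) reports the average outcome beyond that quantile. Since ES reflects the size of extreme losses, it has become the regulatory measure of market risk, and it is also used to compare incomes and health outcomes across groups. Unlike a quantile, ES behaves well when the outcome is discrete or has gaps in its support \citep{RU02}.

Such comparisons usually require adjustment for covariates. Using the loss functions of \citet{FZ16}, \citet{DB19} fitted linear models for the conditional quantile and the conditional ES jointly. \citet{Bar20} and \citet{PW22} instead fit the quantile model first. The main theorem of \citet{PW22} states that this two-step estimator is asymptotically normal, with the variance it would have if the quantiles were known. The theorem supports both a Wald test and a score test. It assumes a fixed number $p$ of covariates, a $\sqrt n$-consistent first step, and a conditional density that is positive, continuous and bounded near the quantile.

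Later work has kept assumptions of this kind. The closest result to ours is due to \citet{HTZ23}, who used least squares in the second step and proved normality for $p^2=o(n)$, with sub-Gaussian covariates and a regular density. \citet{ZHTZ25} treated sparse models, where the sparsity takes the role of $p$, and \citet{DEP26} developed backtests for sparse time series models. \citet{LZH26} dispensed with the linear quantile model in fixed dimension. All three require a positive density at the quantile. Without covariates, a unique quantile is known to suffice \citep{Sti73,ZH16}.

These assumptions matter. Wages, counts and clinical scores have atoms, and studies often adjust for many confounders. In Section \ref{sec:opt} we show that the two-step estimator can lose its centered normal limit well before $p$ reaches $\sqrt n$. The point at which it does so depends on a feature of the conditional distributions that the analyst does not know.

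Our main result, Theorem \ref{thm:ci}, is an interval for an ES contrast whose validity needs no density, no rate for the first step and no bound on the growth of $p$. Its length adapts to the unknown distributions, and it agrees asymptotically with the oracle interval when the first step is negligible. Theorem \ref{thm:est} gives conditions for this, through a finite-sample bound that extends the normal limits above to arbitrary response distributions. Theorem \ref{thm:lower} gives lower bounds for all procedures. In particular, if densities are only assumed to be bounded above and away from zero, then $p^2=o(n)$ is necessary for any estimator to have the oracle limit uniformly over designs. To our knowledge, no earlier two-sided interval for an ES coefficient combines validity in every dimension with the oracle length.

Several ingredients are known. Maximizing a test over a confidence set for a nuisance parameter is due to \citet{BB94}. The pivotal signs of quantile residuals were used by \citet{PWY94} and \citet{CHJ09}. \citet{MMW99} bracketed an optimal value between in-sample and out-of-sample fits. \citet{WRB20} and \citet{TK25} compared losses with a pilot fit to get confidence sets for a whole minimizer, valid in any dimension. In regular problems those sets have diameter of order $(p/n)^{1/2}$. We show that a suitable convex set for the quantile coefficients adds only order $p/n$ to an interval for a signed ES contrast.

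Section \ref{sec:method} presents the estimator and the interval. Section \ref{sec:opt} studies optimality, and Section \ref{sec:concl} lists the limitations. All proofs are in the Appendix.

\section{Proposed Method}\label{sec:method}

\subsection{Joint regression model}

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed; random covariates are handled by conditioning. Let $Y_i$ have quantile function $Q_i$. At a level $\tau\in(0,1)$, the joint model is
\begin{equation}\label{eq:model}
P(Y_i<x_i'\beta_0)\le\tau\le P(Y_i\le x_i'\beta_0),
\qquad \frac1\tau\int_0^\tau Q_i(u)\,du=x_i'\theta_0 .
\end{equation}
The vector $\beta_0$ need not be unique, and we fix one choice. Both $\beta_0$ and $\theta_0$ lie in a known closed convex polyhedron $\Theta$, which is $\mathbb R^p$ by default. Write
\[
D=\max_i\sup_{b_1,b_2\in\Theta}|x_i'(b_1-b_2)|\in[0,\infty].
\]
A finite $D$ is available when, for example, the responses have a known range.

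With the check function $\rho_\tau(y)=y\{\tau-I(y<0)\}$, define the generated responses
\[
Z_i(b)=x_i'b-\tau^{-1}(x_i'b-Y_i)_+=Y_i-\tau^{-1}\rho_\tau(Y_i-x_i'b).
\]
Under \eqref{eq:model}, $\epsilon_i=Z_i(\beta_0)-x_i'\theta_0$ has mean zero. Denote its variance by $\sigma_i^2$.

The target is $\vartheta=a'\theta_0$ for a given vector $a$. Choose nonrandom weights with $\sum_iw_ix_i=a$, such as the least squares weights $w_i=a'(\sum_jx_jx_j')^{-1}x_i$, and put
\[
T(b)=\sum_iw_iZ_i(b),\qquad s^2=\sum_iw_i^2\sigma_i^2 .
\]
The \emph{oracle estimator} $T(\beta_0)$ has mean $\vartheta$ and variance $s^2$. Its distance from normality is controlled by
\[
\delta_n=\sum_iE\{\xi_i^2\min(1,|\xi_i|)\},\qquad \xi_i=w_i\epsilon_i/s .
\]
Below, $\Phi$ is the standard normal distribution function, and $N$, with or without subscripts, denotes a standard normal variable.

\subsection{Two-step estimation}

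For $u\in\mathbb R^n$ write $L_u(b)=\sum_iu_i\rho_\tau(Y_i-x_i'b)$. Take positive nonrandom weights $v_i\ge2|w_i|$ and define
\[
\hat\beta\in\arg\min_{b\in\Theta}L_v(b),\qquad \hat\vartheta=T(\hat\beta).
\]
Constant $v_i$ give ordinary quantile regression in the first step. When the $|w_i|$ are uneven, we use $v_i=2\max(|w_i|,\|w\|/\sqrt n)$.

Let $H$ be the orthogonal projection onto the column space of the matrix with rows $v_ix_i'$. Let $h_i$ be its diagonal entries, and set
\[
h=\max_ih_i,\qquad p_*=n\sum_iv_ih_i\Big/\sum_iv_i .
\]
The effective dimension $p_*$ is at most $n$. It equals $p$ for every design when the $v_i$ are constant.

We describe the distributions by quantile spreads. Fix $0<r_0\le\min(\tau,1-\tau)/2$, and let
\[
\omega_i(r)=Q_i\{\tau+\min(r,r_0)\}-Q_i\{\tau-\min(r,r_0)\},
\]
which is finite for every distribution. For $\lambda\ge1$ define
\begin{align*}
\Delta(\lambda)&=\sum_iv_ih_i^{1/2}E\big\{|N|\,\omega_i(\lambda h_i^{1/2}|N|)\big\},\\
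R(\lambda)&=
\begin{cases}
\lambda\Delta(\lambda),&\text{if }2\lambda^2h\log(2n)\le r_0^2,\\
\lambda\Delta(\lambda)+\lambda^2Dr_0^{-1}\sum_iv_ih_i,&\text{otherwise.}
\end{cases}
\end{align*}

We use the following assumptions. In asymptotic statements everything may vary with $n$ except $\tau$, $r_0$, $K$, $\kappa$ and the nominal level, so the conclusions are uniform.
\begin{enumerate}
\item[A1] The $x_i$ span $\mathbb R^p$. The $Y_i$ are independent and satisfy \eqref{eq:model}, $E\{\min(Y_i,0)^2\}<\infty$, and $s>0$.
\item[A2] $\delta_n\to0$.
\item[A3] For some $K<\infty$ and $\kappa\in[0,1]$, we have $\omega_i(r)\le Kr^\kappa$ and $K^{-1}\le\sigma_i\le K$ for all $i$ and $r>0$, and $\|v\|\le K\|w\|$.
\item[A4] Either (a) $h\log n\to0$, or (b) $D\le K$.
\end{enumerate}
Under A3, write
\[
\gamma_n=\sqrt n\,(p_*/n)^{(1+\kappa)/2}.
\]

\begin{theorem}\label{thm:est}
\begin{itemize}
\item[(i)] There are universal constants $c,C>0$ such that, under A1 and for every $\lambda\ge1$,
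\begin{gather*}
P\{|\hat\vartheta-T(\beta_0)|>R(\lambda)/\tau\}\le Ce^{-c\lambda^2},\\
\sup_y\Big|P\Big(\frac{\hat\vartheta-\vartheta}{s}\le y\Big)-\Phi(y)\Big|
\le C\Big\{\delta_n+\frac{R(\lambda)}{\tau s}+e^{-c\lambda^2}\Big\}.
\end{gather*}
\item[(ii)] Under A1--A4, $\hat\vartheta-T(\beta_0)=O_p(s\gamma_n)$. In particular, if $p_*=o(n^{\kappa/(1+\kappa)})$, then $(\hat\vartheta-\vartheta)/s\overset{d}{\to}N(0,1)$.
\end{itemize}
\end{theorem}

Assumption A2 is Lindeberg's condition for the oracle. The spread bound in A3 is a margin condition of the type used by \citet{SC11}. It holds with $\kappa=1$ and a suitable $r_0$ if the densities are bounded away from zero on a fixed neighborhood of the quantiles, and atoms may be present as well. A density that vanishes like $|y-x_i'\beta_0|^j$ gives $\kappa=1/(1+j)$. The case $\kappa=0$ allows gaps in the support and unidentified quantiles. Assumption A4(b) places no restriction on the leverages.

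\begin{remark}
Suppose the $x_i$ are i.i.d.\ isotropic sub-Gaussian vectors, $\|a\|=1$ and $p^2=o(n)$. The sample second moment matrix is within $O_p\{(p/n)^{1/2}\}$ of the identity, and $\max_i\|x_i\|^2=O_p(p+\log n)$. So the least squares weights satisfy $\max_i|nw_i-a'x_i|=o_p(1)$. Take $v_i=2\max(|w_i|,\|w\|/\sqrt n)$. Since $h_i\le(v_i/\min_jv_j)^2x_i'(\sum_jx_jx_j')^{-1}x_i$, we get $p_*=O_p(p+\log n)$ and $h\log n=o_p(1)$. Thus $\kappa=1$ gives the full range $p^2=o(n)$ of \citet{HTZ23}, with no smoothness or upper bound for a density. At the other extreme, suppose each quantile lies well inside an atom, so that $\omega_i\equiv0$. Under A4(a), part (i) then shows that $\hat\vartheta$ \emph{equals} the oracle with probability tending to one. For balanced leverages this allows $p=o(n/\log n)$.
\end{remark}

\citet{PW22} allow a more general second step. For fixed $p$, our argument removes the density from their theorem in that generality too. Let $(Y_i,X_i)$ be i.i.d.\ and satisfy \eqref{eq:model} given $X_i$. Let $\hat\beta$ minimize $\sum_iv(X_i)\rho_\tau(Y_i-X_i'b)$ over $\mathbb R^p$, and let $\hat\theta$ minimize
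\[
\sum_i\big[G_2(X_i'\theta)\{X_i'\theta-Z_i(\hat\beta)\}-\mathcal G_2(X_i'\theta)\big]
\]
over a compact convex set $\Theta_e$ with $\theta_0$ in its interior. Here $\mathcal G_2$ has three continuous derivatives, $G_2=\mathcal G_2^{(1)}$ and $G_2^{(1)}>0$.

\begin{proposition}\label{prop:fixed}
Assume the conditions $(\mathcal M)$ of Section \ref{sec:moments}. If $\beta_0$ is the only vector that satisfies the quantile restriction in \eqref{eq:model} almost surely, then $\sqrt n(\hat\theta-\theta_0)\overset{d}{\to}N(0,\Lambda^{-1}\Omega\Lambda^{-1})$, where
\[
\Lambda=E\{XX'G_2^{(1)}(X'\theta_0)\},\qquad
\Omega=E\big[XX'\{G_2^{(1)}(X'\theta_0)\}^2\epsilon^2\big].
\]
\end{proposition}

For continuous responses this is the covariance matrix of \citet{PW22}. No rate is assumed for $\hat\beta$.

\subsection{Proposed score test}

If $\vartheta$ is a single coefficient, the least squares weights are proportional to the residuals of its covariate on the other covariates. For constant $G_2^{(1)}$, the score of \citet{PW22} is then a multiple of $T(\hat\beta)$. We replace $\hat\beta$ by a confidence set $\cB$ for $\beta_0$, and bound the score and its standard error over that set. The set is a sublevel set of $L_v$. This makes the bounds computable, because $L_w$ is a difference of two convex functions, one of which is $L_v$.

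Fix $\alpha\in(0,1)$ and an integer $M\ge17$, and let $z=\Phi^{-1}(1-\alpha/2)$. All draws below are independent of one another and of the data.

\medskip\noindent
\emph{Step 1: pilot fits.} Assign each observation to fold $I_1$ or $I_2$ by a fair coin, and let $k(i)$ be the fold of observation $i$. For $k=1,2$, take the minimum-norm solutions
\[
\tilde\beta_k\in\arg\min_{b\in\Theta}\sum_{i\notin I_k}v_i\rho_\tau(Y_i-x_i'b),\qquad
\tilde\theta_k\in\arg\min_{\theta\in\Theta}\sum_{i\notin I_k}v_i^2\{Z_i(\tilde\beta_k)-x_i'\theta\}^2 .
\]

\noindent
\emph{Step 2: a confidence set for $\beta_0$.} Draw $B_{ij}\sim\text{Bernoulli}(\tau)$ for $i\le n$ and $j\le M$. Define
\begin{gather*}
L^{(k)}(b)=\sum_{i\in I_k}v_i\rho_\tau(Y_i-x_i'b),\qquad
g_{kj}(b)=\sum_{i\in I_k}v_i(B_{ij}-\tau)x_i'(b-\tilde\beta_k),\\
\bar g_k=\max_{j\le M}\ \sup\big\{g_{kj}(b):b\in\Theta,\ L^{(k)}(b)-L^{(k)}(\tilde\beta_k)\le g_{kj}(b)\big\},\\
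\bar L=\max\Big[L_v(\hat\beta),\ \sum_{k=1}^2\{L^{(k)}(\tilde\beta_k)+\bar g_k\}\Big],\qquad
\cB=\{b\in\Theta:L_v(b)\le\bar L\}.
\end{gather*}

\noindent
\emph{Step 3: the score and its standard error.} Draw $N_{ij}$ for $i\le n$ and $j\le M$, and compute
\begin{align*}
T_\pm&=\sum_iw_iY_i\pm\tau^{-1}\Big\{\bar L-\min_{b\in\Theta}L_{v\pm w}(b)\Big\},\\
\hat d&=\Big\{\max_{j\le M}\ \sup_{b\in\cB}\sum_iN_{ij}w_ix_i'(b-\tilde\beta_{k(i)})\Big\}_+,\\
\hat s&=\Big[\sum_iw_i^2\{Z_i(\tilde\beta_{k(i)})-x_i'\tilde\theta_{k(i)}\}^2\Big]^{1/2}+\hat d/\tau .
\end{align*}
The interval is
\[
\cI=[T_--z\hat s,\ T_++z\hat s],
\]
and it is the whole line if any supremum above is infinite. The test rejects $H_0:\vartheta=\vartheta_0$ when $\vartheta_0\notin\cI$. Apart from tie-breaking, the computation consists of $3M+5$ linear programs and two least squares fits. It uses no bandwidth, and it does not use $\kappa$, $K$ or $r_0$.

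\begin{theorem}\label{thm:ci}
\begin{itemize}
\item[(i)] There is a universal constant $C$ such that, under A1 alone,
\[
P(\vartheta\notin\cI)\le\alpha+\frac{3}{M+1}+C\delta_n^{1/3}.
\]
\item[(ii)] Assume A1--A4. If $M$ grows with $n$, read A4(a) as $h\log n\log M\to0$. Then the length of $\cI$ satisfies
\[
|\cI|\le2zs\big\{1+o_p(1)+O_p(\gamma_n^{1/2}+\gamma_n\log M)\big\}.
\]
\item[(iii)] If, in addition, $M\to\infty$ and $\gamma_n\log M\to0$, then the endpoints of $\cI$ are $T(\beta_0)\pm zs+o_p(s)$.
\end{itemize}
\end{theorem}

The bound in (i) depends on the dimension, the design, the level $\tau$ and the distributions only through $\delta_n$. If the $\sigma_i$ are comparable and the ratios $E|\epsilon_i|^3/\sigma_i^3$ are bounded, then $\delta_n=O(\max_i|w_i|/\|w\|)$. For least squares weights and a standard Gaussian design, rotation invariance shows that this is $O_p\{(\log n/n)^{1/2}\}$ for every $p\le n$. Part (iii) says that, when the first step is negligible, the test has asymptotic size $\alpha$ and the local power of the oracle test. The sample splitting therefore costs nothing to first order.

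\section{Optimality study}\label{sec:opt}

Suppose the $v_i$ are constant and $n\max_i|w_i|$ is bounded. Under A1--A4 with $M$ fixed, Theorems \ref{thm:est} and \ref{thm:ci} show that both $|\hat\vartheta-\vartheta|$ and $|\cI|$ are
\begin{equation}\label{eq:rate}
O_p\big\{n^{-1/2}+(p/n)^{(1+\kappa)/2}\big\}.
\end{equation}
We now ask whether another method can do better.

Let $p\ge2$ and $2\le m\le n/p$. Form $p-1$ groups of size $m$, and put the remaining observations in one further group. Let $x_i$ be the vector of group indicators. The target is the average ES, $\vartheta=n^{-1}\sum_ix_i'\theta_0$, and we take $w_i=1/n$, $v_i=2/n$ and $\Theta=[-4,4]^p$. Let $\cP_\kappa$ consist of the laws under which the responses are independent, are identically distributed within groups, lie in $[-4,4]$ and satisfy A3. The constant $K$ is fixed and sufficiently large, depending on $\tau$. Assumptions A1--A4 hold throughout $\cP_\kappa$, and $p_*=p$.

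\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] There is $c=c(\tau)>0$ such that, for every possibly randomized estimator $\tilde\vartheta$, some law in $\cP_\kappa$ has
\[
P\Big(|\tilde\vartheta-\vartheta|\ge c\Big[n^{-1/2}+\frac{pm}{n}\{m\min(m,\log p)\}^{-(1+\kappa)/2}\Big]\Big)\ge\frac14 .
\]
\item[(ii)] Let $m=2$. An estimator with $(\tilde\vartheta-\vartheta)/s\overset{d}{\to}N(0,1)$ uniformly over $\cP_1$ exists if and only if $p^2=o(n)$.
\item[(iii)] Let $n=pm$. The two-step estimator satisfies $(\hat\vartheta-\vartheta)/s\overset{d}{\to}N(0,1)$ uniformly over $\cP_\kappa$ if and only if $p=o(n^{\kappa/(1+\kappa)})$.
\end{itemize}
For $\kappa=1$, all three statements remain true if each response must have a continuous density with values in $[K^{-1},K]$ within distance $r_0$ of its quantile.
\end{theorem}

Apply (i) to the midpoint of an interval with coverage $1-\alpha$ over $\cP_\kappa$. At some law, the length of that interval is at least twice the displayed bound with probability at least $1/4-\alpha$. The choice $m=2$ gives the order $n^{-1/2}+p/n$, so \eqref{eq:rate} is exactly the minimax order over designs when $\kappa=1$. The choice $m=\lfloor n/p\rfloor$ gives at least
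\[
n^{-1/2}+\{p/(n\log p)\}^{(1+\kappa)/2}.
\]
Thus, even with equal groups, a method that knows $\kappa$ and is valid only on $\cP_\kappa$ can improve the order in \eqref{eq:rate} by at most a factor $(\log p)^{(1+\kappa)/2}$.

\section{Conclusion}\label{sec:concl}

We have shown that valid inference in the joint quantile and ES model needs neither a conditional density nor a condition on the dimension. These features affect only the attainable length, and a single interval adapts to them.

There are several limitations. Both linear models must be correct, and the responses must be independent. The growing-dimension results concern a scalar contrast with nonrandom weights. A logarithmic gap remains for $\kappa<1$, and also for $\kappa=1$ if only balanced designs are allowed. The lower bounds use group designs and densities with no common smoothness bound, so they do not exclude faster rates in smaller classes. Finally, we have not studied the interval numerically, and it may be conservative in small samples.

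\section{Appendix}

\subsection{Finite moment conditions}\label{sec:moments}

These conditions are used only in Proposition \ref{prop:fixed}. Let
\[
\bar G(X)=\sup_{\theta\in\Theta_e}\big\{\|X\|G_2^{(1)}(X'\theta)+\|X\|^2|G_2^{(2)}(X'\theta)|\big\}.
\]
\begin{itemize}
\item[$(\mathcal M)$] The matrix $E(XX')$ is finite and positive definite. The function $v$ is positive, and $\|X\|G_2^{(1)}(X'\theta_0)/v(X)$ is bounded. The quantities $E\{v(X)^2\|X\|^2\}$, $E\{\bar G(X)(\|X\|+|\epsilon|)\}$ and $\Omega$ are finite.
\end{itemize}
For bounded covariates one may take $v\equiv1$. In general, the ratio is bounded for the choice $v(X)=1+\|X\|\sup_{\theta\in\Theta_e}G_2^{(1)}(X'\theta)$.

\subsection{Proofs of Theorems}

The constants $c,C$ may change from line to line. They are universal in the lemmas and in part (i) of Theorems \ref{thm:est} and \ref{thm:ci}. Elsewhere they may depend on quantities that are fixed in $n$. Products of vectors, such as $vt$, are coordinatewise. We use five known facts.
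\begin{itemize}
\item[F1] $\sup_y|P(\sum_i\xi_i\le y)-\Phi(y)|\le C\delta_n$ \citep{CS01}.
\item[F2] Let $S\subset\mathbb R^n$ be bounded, and let $\varphi_i$ be independent random $1$-Lipschitz functions with $\varphi_i(0)=0$. For $l\ge1$ and independent $N_i$,
\[
\Big\|\sup_{y\in S}\Big|\sum_i\{\varphi_i(y_i)-E\varphi_i(y_i)\}\Big|\Big\|_{L^l}
\le C\Big\|\sup_{y\in S}\Big|\sum_iN_iy_i\Big|\Big\|_{L^l}.
\]
The same holds for $\varphi_i(y)=u_iN_iy$ with constants $|u_i|\le1$. This combines symmetrization, contraction and Gaussian comparison \citep[Lemmas 4.5 and 6.3, Theorems 4.4 and 4.12]{LT91}.
\item[F3] By Gaussian concentration, the last $L^l$ norm is at most $E\sup_S|\sum_iN_iy_i|+C\sqrt l\,\sup_S\|y\|$.
\item[F4] If $A_i$ are independent positive semidefinite $p\times p$ matrices with $\|A_i\|\le h$ and $\sum_iEA_i=I/2$, then $P\{\lambda_{\min}(\sum_iA_i)\le1/4\}\le pe^{-1/(16h)}$ \citep{Tro12}.
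\item[F5] There is $c_1\in(0,1]$ such that, for every $k\ge1$, some probability measures $\nu_0,\nu_1$ on $[-1,1]$ have the same first $k$ moments and satisfy $\int|t|\,d(\nu_1-\nu_0)\ge2c_1/k$. This is the dual form of Bernstein's theorem on approximating $|t|$; see \citet{LNS99} and \citet[Lemma 1]{CL11}.
\end{itemize}

We may write $Y_i=Q_i(U_i)$ with independent uniform $U_i$. Put $q_i=x_i'\beta_0$ and $B_{i0}=I(U_i\le\tau)$. The $B_{i0}$ are i.i.d.\ Bernoulli$(\tau)$, even when there are atoms. Define
\[
\ell_i(t)=\rho_\tau(Y_i-q_i-t)-\rho_\tau(Y_i-q_i)=(q_i+t-Y_i)_+-(q_i-Y_i)_+-\tau t
\]
and $\cE_i(t)=E\ell_i(t)$. Both functions are convex and $1$-Lipschitz, and both vanish at zero.

\begin{lemma}\label{lem:basic}
For all real $t$, $\ell_i(t)\ge(B_{i0}-\tau)t$, and hence $\cE_i(t)\ge0$. Moreover,
\[
|t|\le\cE_i(t)/r+\omega_i(r)\qquad\text{for }0<r\le r_0 .
\]
\end{lemma}

\begin{proof}
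By \eqref{eq:model}, $Q_i\le q_i$ on $(0,\tau]$ and $Q_i\ge q_i$ on $(\tau,1)$. Hence $(q_i-Y_i)_+=B_{i0}(q_i-Y_i)$, while $(q_i+t-Y_i)_+\ge B_{i0}(q_i+t-Y_i)$. This gives the first claim. For the second, let $u=r\,\mathrm{sign}(t)$. Since $E(q_i+t-Y_i)_+\ge\int_0^{\tau+u}(q_i+t-Q_i)$,
\[
\cE_i(t)\ge ut-\int_\tau^{\tau+u}(Q_i-q_i)\ge r|t|-r\omega_i(r).\qedhere
\]
\end{proof}

Identify $b\in\Theta$ with the vector $t=(x_i'(b-\beta_0))_{i\le n}$. These vectors form a closed convex set $\cV$ that contains zero. Fix $\lambda\ge1$ with $R(\lambda)<\infty$, and fix a positive number $R\ge R(\lambda)$. Let
\[
\cE(t)=\sum_iv_i\cE_i(t_i),\qquad \cT=\{t\in\cV:\cE(t)\le R\}.
\]
The set $\cT$ is convex, and it is compact by Lemma \ref{lem:basic}. Localizing a convex Lipschitz loss is a standard device \citep{BBM05,CLL20}. The next lemma bounds the width of $\cT$ without assuming any curvature.

\begin{lemma}\label{lem:width}
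We have $\sup_{\cT}\|vt\|\le4R/\lambda$. Let $f_i$ be independent random $2$-Lipschitz functions with $f_i(0)=0$, or let $f_i(t)=u_iN_it$ with constants $|u_i|\le1$. Then
\begin{equation}\label{eq:dev}
\sup_{t\in\cT}\Big|\sum_iv_i\{f_i(t_i)-Ef_i(t_i)\}\Big|\le R/8
\end{equation}
with probability at least $1-Ce^{-c\lambda^2}$.
\end{lemma}

\begin{proof}
Let $W=E\sup_{\cT}|\sum_iN_iv_it_i|$ and $\zeta=H(N_1,\dots,N_n)'$. Then $\zeta_i\sim N(0,h_i)$, and $\sum_iN_iv_it_i=\sum_i\zeta_iv_it_i$ because $vt$ lies in the range of $H$.

If $\lambda|\zeta_i|\le r_0$, Lemma \ref{lem:basic} with $r=\lambda|\zeta_i|$ gives
\[
|\zeta_it_i|\le\cE_i(t_i)/\lambda+|\zeta_i|\omega_i(\lambda|\zeta_i|).
\]
If $\lambda|\zeta_i|>r_0$, the same lemma with $r=r_0$ and the bound $|t_i|\le D$ give
\[
|\zeta_it_i|\le\min\big\{|\zeta_i|\cE_i(t_i)/r_0+|\zeta_i|\omega_i(\lambda|\zeta_i|),\ \ D\lambda\zeta_i^2/r_0\big\}.
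\]
Multiply by $v_i$, sum, and use $E\max_i|\zeta_i|\le\{2h\log(2n)\}^{1/2}$. This yields
\[
W\le\frac R\lambda+\Delta(\lambda)+\frac1{r_0}\min\Big[R\{2h\log(2n)\}^{1/2},\ D\lambda\sum_iv_ih_i\Big]\le\frac{3R}\lambda
\]
in both cases of the definition of $R(\lambda)$. Since $(2/\pi)^{1/2}\|vt\|\le W$ for $t\in\cT$, the first claim follows.

Now apply F2 and F3 with $S=\{vt:t\in\cT\}$ and $\varphi_i(y)=v_if_i(y/v_i)/2$. The left side of \eqref{eq:dev} has $L^l$ norm at most $C\sqrt l\,R/\lambda$ for all $l\ge1$. Markov's inequality, with $l$ a small multiple of $\lambda^2$, completes the proof. Bounded values of $\lambda$ are absorbed in $C$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $F$ be convex on $\cV$, with $F(0)=0$ and $F\ge\cE/2-R/4$ on $\cT$. Then $\inf_{\cV}F\ge-R/4$. Moreover, if $y\ge1$, $t\in\cV$ and $F(t)\le yR/4$, then $t\in y\cT$.
\end{lemma}

\begin{proof}
Both claims are clear for $t\in\cT$. For $t\in\cV\setminus\cT$, choose $u\in(0,1)$ with $\cE(ut)=R$. Then $F(t)\ge F(ut)/u\ge R/(4u)>0$. If $F(t)\le yR/4$, it follows that $1/u\le y$, so $t\in y\cT$.
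\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
(i) There is nothing to prove if $R(\lambda)=\infty$. Let $F_u(t)=\sum_iu_i\ell_i(t_i)=L_u(b)-L_u(\beta_0)$, and let $\hat t$ correspond to $\hat\beta$. Then $\hat\vartheta-T(\beta_0)=-F_w(\hat t)/\tau$. Since $F_v(\hat t)\le0$,
\begin{equation}\label{eq:key}
\pm F_w(\hat t)=F_{v\pm w}(\hat t)-F_v(\hat t)\ge\inf_{\cV}F_{v\pm w}.
\end{equation}
We have $v_i/2\le v_i\pm w_i\le3v_i/2$. By Lemma \ref{lem:width} with $f_i=(1\pm w_i/v_i)\ell_i$, both functions $F_{v\pm w}$ satisfy the hypothesis of Lemma \ref{lem:convex} with probability at least $1-Ce^{-c\lambda^2}$. On that event, \eqref{eq:key} gives $|F_w(\hat t)|\le R/4$. Letting $R$ decrease to $R(\lambda)$ proves the first bound. The second follows from F1 and the Lipschitz continuity of $\Phi$.

(ii) By A3 and Jensen's inequality,
\[
\Delta(\lambda)\le K\lambda\sum_iv_ih_i^{(1+\kappa)/2}\le K\lambda\Big(\sum_iv_i\Big)(p_*/n)^{(1+\kappa)/2}.
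\]
Also $h_i\le h_i^{(1+\kappa)/2}$ and $\sum_iv_i\le\sqrt n\|v\|\le K^2\sqrt n\,s$. Therefore
\begin{equation}\label{eq:Rbound}
R(\lambda)\le C\lambda^2s\gamma_n\qquad\text{whenever }D\le K\text{ or }2\lambda^2h\log(2n)\le r_0^2 .
\end{equation}
Under A4 this holds eventually for each fixed $\lambda$. The claim follows from (i) and A2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Let $w(X)$ be a coordinate of $XG_2^{(1)}(X'\theta_0)$, multiplied by a positive constant so that $2|w|\le v$. For $u\in\{v,v+w,v-w\}$, put
\[
F_u(b)=n^{-1}\sum_iu(X_i)\ell_i\{X_i'(b-\beta_0)\}.
\]
The expected check loss is minimized only at $\tau$-quantiles. So, by uniqueness, the continuous function $EF_u$ is positive for $b\ne\beta_0$. Symmetrization, followed by F2 conditionally on the data, gives
\[
E\sup_{\|b-\beta_0\|\le\eta}|F_u(b)-EF_u(b)|\le C\eta n^{-1/2}\qquad\text{for every }\eta>0 .
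\]
With probability tending to one, $F_u$ is therefore positive on the sphere of radius $\eta$, and by convexity its minimizers lie inside that sphere. The minimum is then at least minus the displayed supremum. As $\eta$ is arbitrary, $\hat\beta$ is consistent and $\min F_u=o_p(n^{-1/2})$. The argument in \eqref{eq:key} gives $F_w(\hat\beta)=o_p(n^{-1/2})$.

The gradient of the second-step objective, divided by $n$, is
\[
S_n(\theta)=n^{-1}\sum_iX_iG_2^{(1)}(X_i'\theta)\{X_i'\theta-Z_i(\hat\beta)\}.
\]
We have just shown that $S_n(\theta_0)=-n^{-1}\sum_iX_iG_2^{(1)}(X_i'\theta_0)\epsilon_i+o_p(n^{-1/2})$. Next, $|Z_i(\hat\beta)-Z_i(\beta_0)|\le\|X_i\|\|\hat\beta-\beta_0\|/\tau$. By $(\mathcal M)$ and the uniform law of large numbers, $S_n$ and its Jacobian converge in probability, uniformly on $\Theta_e$, to
\[
S(\theta)=E\{XX'G_2^{(1)}(X'\theta)\}(\theta-\theta_0)
\]
and its continuous Jacobian. Integrating along segments from $\theta_0$ shows that the objective, centered at $\theta_0$ and divided by $n$, also converges uniformly. Its limit has the unique minimizer $\theta_0$, since $(\theta-\theta_0)'S(\theta)>0$ for $\theta\ne\theta_0$. Thus $\hat\theta$ is consistent, and with probability tending to one,
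\[
0=S_n(\hat\theta)=S_n(\theta_0)+\{\Lambda+o_p(1)\}(\hat\theta-\theta_0).
\]
The central limit theorem finishes the proof.
\end{proof}

Two more lemmas are needed for Theorem \ref{thm:ci}. Write
\[
\tilde t_i=x_i'(\tilde\beta_{k(i)}-\beta_0),\qquad e_i=x_i'(\tilde\theta_{k(i)}-\theta_0).
\]
Since $Z_i(b)$ is $\tau^{-1}$-Lipschitz in $x_i'b$,
\begin{equation}\label{eq:shat}
\big|\hat s-\hat d/\tau-\|w(\epsilon-e)\|\big|\le\|w\tilde t\|/\tau .
\end{equation}

\begin{lemma}\label{lem:cover}
With probability at least $1-3/(M+1)$, we have $T_-\le T(\beta_0)\le T_+$ and $\hat s\ge\|w(\epsilon-e)\|$.
\end{lemma}

\begin{proof}
Define $g_{k0}$ in the same way as $g_{kj}$, using the $B_{i0}$. Lemma \ref{lem:basic} gives
\[
L^{(k)}(\beta_0)-L^{(k)}(\tilde\beta_k)=-\sum_{i\in I_k}v_i\ell_i(\tilde t_i)\le g_{k0}(\beta_0).
\]
Given the folds and the responses outside $I_k$, the variables $g_{kj}(\beta_0)$, $0\le j\le M$, are i.i.d. Except with probability at most $1/(M+1)$, some $j\ge1$ therefore has $g_{k0}(\beta_0)\le g_{kj}(\beta_0)$. Then $\beta_0$ is feasible in the $j$th program of Step 2, and $L^{(k)}(\beta_0)\le L^{(k)}(\tilde\beta_k)+\bar g_k$. Summing over $k$ gives $P(\beta_0\notin\cB)\le2/(M+1)$.

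For $b\in\cB$, the identities $L_w=L_{v+w}-L_v=L_v-L_{v-w}$ give
\[
\min_\Theta L_{v+w}-\bar L\le L_w(b)\le\bar L-\min_\Theta L_{v-w}.
\]
As $T(b)=\sum_iw_iY_i-L_w(b)/\tau$, this says that $T(b)\in[T_-,T_+]$.

Finally, given the data and the folds, the $M$ sums $-\sum_iN_{ij}w_i\tilde t_i$ are i.i.d.\ $N(0,\|w\tilde t\|^2)$. Their maximum is at least $\|w\tilde t\|$, except with probability at most $\Phi(1)^M$. This probability is at most $1/(M+1)$ for $M\ge17$. If also $\beta_0\in\cB$, then $\hat d\ge\|w\tilde t\|$, and \eqref{eq:shat} gives the bound on $\hat s$.
\end{proof}

\begin{lemma}\label{lem:length}
Let $\tilde t^{(k)}\in\cV$ correspond to $\tilde\beta_k$. With probability at least $1-CMe^{-c\lambda^2}$,
\[
\tilde t^{(1)},\tilde t^{(2)}\in\cT,\qquad T_+-T_-\le5R/\tau,\qquad \hat d\le5R/2 .
\]
\end{lemma}

\begin{proof}
Define
\[
F^{(k)}(t)=\sum_{i\in I_k}v_i\ell_i(t_i),\quad
\Gamma_{kj}(t)=\sum_{i\in I_k}v_i(B_{ij}-\tau)t_i,\quad
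\Gamma^*_{kj}(t)=\sum_{i\in I_k}N_{ij}w_it_i .
\]
Apply Lemma \ref{lem:width} to each process. For the first two, include the fold indicator in $f_i$; for the third, condition on the folds. Add the event from the proof of Theorem \ref{thm:est}. With the stated probability, $\inf_{\cV}F_{v\pm w}\ge-R/4$, and on $\cT$,
\[
|F^{(k)}-\cE/2|\le R/8,\qquad|\Gamma_{kj}|\le R/8,\qquad|\Gamma^*_{kj}|\le R/8\qquad\text{for all }k,j .
\]
On this event Lemma \ref{lem:convex} applies to $F^{(k)}$, to $F^{(k)}-\Gamma_{kj}$ and to $F_v=F^{(1)}+F^{(2)}$.

Since $F^{(3-k)}(\tilde t^{(k)})\le0$, we get $\tilde t^{(k)}\in\cT$, and hence $F^{(k)}(\tilde t^{(k)})\le5R/8$. A point $t$ that is feasible in program $(k,j)$ of Step 2 satisfies
\[
(F^{(k)}-\Gamma_{kj})(t)\le(F^{(k)}-\Gamma_{kj})(\tilde t^{(k)})\le3R/4,
\]
so $t\in3\cT$. By linearity of $\Gamma_{kj}$, we obtain $\bar g_k\le3R/8+R/8=R/2$. Therefore $\bar L-L_v(\beta_0)\le9R/4$, and every $b\in\cB$ corresponds to a point of $9\cT$. It follows that $\hat d\le2(9+1)R/8$ and
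\[
\tau(T_+-T_-)=2\{\bar L-L_v(\beta_0)\}-\inf_{\cV}F_{v+w}-\inf_{\cV}F_{v-w}\le5R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
(i) Put $\eta=\delta_n^{1/3}$. We may assume $\eta\le1/6$. Let $u^{(k)}$ be the unit vector proportional to $(w_ie_iI(i\in I_k))_i$, or zero if that vector vanishes. By orthogonal projection within each fold,
\[
\|w(\epsilon-e)\|^2/s^2\ge\sum_i\xi_i^2-\sum_{k=1}^2(\xi'u^{(k)})^2 .
\]
Given the folds, $u^{(k)}$ is independent of $(\xi_i)_{i\in I_k}$. Hence
\[
E(\xi'u^{(k)})^2\le\max_iE\xi_i^2\le\delta_n^{2/3}+\delta_n\le2\eta^2 .
\]
The sum $\sum_i\xi_i^2I(|\xi_i|\le1)$ has mean in $[1-\delta_n,1]$ and variance at most $\delta_n$. Markov's and Chebyshev's inequalities now give
\[
P\{\|w(\epsilon-e)\|^2<(1-3\eta)s^2\}\le5\eta .
\]
With Lemma \ref{lem:cover}, this shows that
\begin{equation}\label{eq:contain}
\cI\supseteq\big[T(\beta_0)-zs\sqrt{1-3\eta},\ T(\beta_0)+zs\sqrt{1-3\eta}\big]
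\end{equation}
except with probability at most $3/(M+1)+5\eta$. By F1, the interval on the right misses $\vartheta$ with probability at most $2\Phi(-z\sqrt{1-3\eta})+C\delta_n\le\alpha+C\eta$. The constant does not depend on $z$, because $y\Phi'(y)$ is bounded.

(ii) Take $\lambda^2$ to be a large multiple of $\log M$, so that the failure probability in Lemma \ref{lem:length} is as small as we wish. By \eqref{eq:Rbound}, we may take $R=C\lambda^2s\gamma_n$ for large $n$. On the event of that lemma, Lemma \ref{lem:width} gives $\|v\tilde t^{(k)}\|\le4R$. Then \eqref{eq:shat} yields
\begin{equation}\label{eq:len}
|\cI|\le2z(\|w\epsilon\|+\|we\|)+CR .
\end{equation}
The truncation in (i), together with $P(\max_i|\xi_i|>1)\le\delta_n$, shows that $\|w\epsilon\|=s\{1+o_p(1)\}$.

It remains to bound $\|we\|$. Let $\nu^2=\sum_ih_iv_i^2$, and note that
\[
\nu^2\le\|v\|\sum_iv_ih_i\le\|v\|^2p_*/\sqrt n\le Cs^2\gamma_n .
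\]
Fix $k$ and let $\iota_i=I(i\notin I_k)$. Represent $\theta\in\Theta$ by $y=(v_ix_i'(\theta-\theta_0))_i$. These vectors form a convex set $\mathcal Y$ that contains zero and lies in the range of $H$. The point $\tilde y$ that represents $\tilde\theta_k$ minimizes over $\mathcal Y$ the convex function
\[
\Psi(y)=\sum_i\iota_iy_i^2-2\sum_i\iota_iy_iv_i\{\epsilon_i-\ell_i(\tilde t_i^{(k)})/\tau\},
\]
and $\Psi(0)=0$. On the event above,
\[
\Psi(y)\ge\sum_i\iota_iy_i^2-2\|y\|\,\Xi,\qquad \Xi=\|H(\iota v\epsilon)\|+4R/\tau ,
\]
where $E\|H(\iota v\epsilon)\|^2\le K^2\nu^2$.

Under A4(a), write $H=OO'$, where $O$ has orthonormal columns and rows $o_i'$, and apply F4 to $A_i=\iota_io_io_i'$. With probability tending to one, $\sum_i\iota_iy_i^2\ge\|y\|^2/4$ on $\mathcal Y$, and then $\|\tilde y\|\le8\Xi$.

Under A4(b), $|y_i|\le Kv_i$ on $\mathcal Y$, so $y_i^2$ is a $1$-Lipschitz function of $2Kv_iy_i$ there. For every nonrandom $u>0$, F2 gives
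\[
E\sup_{y\in\mathcal Y,\ \|y\|\le u}\Big|\sum_i\iota_iy_i^2-\|y\|^2/2\Big|
\le Cu\,E\|H(v_1N_1,\dots,v_nN_n)'\|\le Cu\nu .
\]
Let $u$ be a large multiple of $\nu+R$. With probability as close to one as we wish, $\Psi>0$ at every $y\in\mathcal Y$ with $\|y\|=u$. Convexity then gives $\|\tilde y\|<u$.

Since $|w_i|\le v_i$, summing over the two folds gives $\|we\|=O_p(\nu+R)$ in both cases. Substituting in \eqref{eq:len} proves (ii).

(iii) The inclusion \eqref{eq:contain} holds with probability tending to one, and (ii) gives $|\cI|\le2zs\{1+o_p(1)\}$. These two facts determine both endpoints up to $o_p(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use priors with matching moments, following \citet{LNS99} and \citet{CL11}. It suffices to treat $r_0=\min(\tau,1-\tau)/2$, since a smaller $r_0$ enlarges the class.

\emph{A family of distributions.} Fix a smooth, odd, nondecreasing function $\chi$ that equals one on $[1,\infty)$. For $0<d\le r_0/4$, let
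\[
\phi(y)=y+d^\kappa\chi(2y/d).
\]
For $|\mu|\le r_0/4$, let $P_\mu$ be the mixture of three components:
\begin{itemize}
\item the uniform law on $[-4,-3]$, with weight $\tau-3r_0/2-\mu$;
\item the law of $\phi(V)$, for $V$ uniform on $[-3r_0/2,3r_0/2]$, with weight $3r_0$;
\item the uniform law on $[3,4]$, with weight $1-\tau-3r_0/2+\mu$.
\end{itemize}
Each weight is at least $r_0/4$, and $|\phi(V)|\le11/8$. For $|r|\le r_0$, the quantile of $P_\mu$ at level $\tau+r$ is $\phi(\mu+r)$. Hence, for $0<r\le r_0$,
\[
\omega(r)\le2r+Cd^\kappa\min(1,r/d)\le Cr^\kappa .
\]
The bounded variable $\{\phi(\mu)-Y\}_+$ is zero with probability $1-\tau$ and exceeds one with probability at least $r_0/4$. So $\sigma$ is bounded above and away from zero, and any assignment of such laws to the groups belongs to $\cP_\kappa$. If $\kappa=1$, then $1\le\phi'\le C$, so these laws also meet the density requirement at the end of the theorem.

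Integrating the quantile function gives
\begin{equation}\label{eq:ES}
\tau\,\mathrm{ES}(P_\mu)=c_d+\tfrac72\mu+\tfrac12\mu^2+d^\kappa\psi(\mu),\qquad
\psi(\mu)=\int_0^\mu\chi(2y/d)\,dy,
\end{equation}
where $c_d$ does not depend on $\mu$. We have $(|\mu|-d/2)_+\le\psi(\mu)\le|\mu|$. Also $dP_\mu/dP_0=1+\mu f$ for a function $f$ with $\int f\,dP_0=0$ and $J:=\int f^2\,dP_0\le4/r_0$.

\emph{Part (i).} The derivative of \eqref{eq:ES} is $7/2+\phi(\mu)\ge2$. Compare $\mu=0$ with $\mu=c/\sqrt n$ in all groups. The chi-squared divergence is at most $e^{Jc^2}-1$, so Le Cam's two-point argument gives a lower bound of order $n^{-1/2}$.

For the other term, choose $c_2\in(0,r_0/4]$ with $eJc_2^2\le1/16$, and set
\[
k=\min\{m,\lceil\log_4(4p)\rceil\},\qquad \bar\mu=c_2\sqrt{k/m},\qquad d=c_1\bar\mu/k .
\]
Under prior $j\in\{0,1\}$, draw $\mu_1/\bar\mu,\dots,\mu_{p-1}/\bar\mu$ independently from the measure $\nu_j$ in F5. Give group $g<p$ the law $P_{\mu_g}$, and give the last group $P_0$.

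The likelihood ratio of a group of size $m$ is $\prod_i\{1+\mu f(Y_i)\}$. Products of the $f(Y_i)$ over distinct index sets are orthogonal under $P_0^{m}$, and the first $k$ prior moments agree. So the squared $L^2(P_0^m)$ distance between the two mixture densities is at most
\[
4\sum_{l=k+1}^m\binom ml(J\bar\mu^2)^l\le4\sum_{l>k}(emJ\bar\mu^2/k)^l\le16^{-k},
\]
and it is zero if $k=m$. The total variation distance between the two mixtures for the whole sample is thus zero if $k=m$, and at most $p4^{-k}/2\le1/8$ otherwise.

By \eqref{eq:ES}, $\tau\vartheta=\Pi+\Upsilon$, where
\[
\Pi=c_d+\frac mn\sum_{g<p}\big(\tfrac72\mu_g+\tfrac12\mu_g^2\big),\qquad
\Upsilon=\frac{md^\kappa}{n}\sum_{g<p}\psi(\mu_g).
\]
By F5, the two prior means of $\psi(\mu_g)$ differ by at least $2d-d/2$. So the mean of $\Upsilon$ under prior 1 exceeds its mean under prior 0 by at least
\[
\eta:=(p-1)md^{1+\kappa}/n\asymp(pm/n)\{m\min(m,\log p)\}^{-(1+\kappa)/2}.
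\]
Under either prior, the standard deviation of $\Upsilon$ is at most $\eta k/(c_1\sqrt{p-1})$.

The variable $\tau-3r_0/2-I(Y_i\le-3)$ is bounded and is unbiased for the $\mu_g$ of its group. Products of these variables over disjoint pairs within a group are unbiased for $\mu_g^2$. Averaging within groups gives an unbiased estimator $\hat\Pi$ of $\Pi$ with variance at most $Cpm/n^2\le C/n$.

Let $C_1$ be a large constant. If $\eta\le C_1n^{-1/2}$, the two-point bound already proves (i). Suppose instead that $\eta>C_1n^{-1/2}$. Since $\eta\le p\sqrt m/n\le\sqrt{p/n}$, we then have $p>C_1^2$. For $C_1$ large, Chebyshev's inequality shows that, under either mixture, each of $|\Upsilon-E\Upsilon|$ and $|\hat\Pi-\Pi|$ is at least $\eta/6$ with probability at most $1/16$.

Suppose that $P(\tau|\tilde\vartheta-\vartheta|\ge\eta/6)<1/4$ at every law in the class. Compare $\tau\tilde\vartheta-\hat\Pi$ with the midpoint of the two prior means of $\Upsilon$. This test has error at most $3/8$ under each mixture. But the total variation bound forces the two errors to sum to at least $7/8$. This contradiction proves (i).

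\emph{Part (ii).} Sufficiency follows from Theorem \ref{thm:est}. For necessity, suppose that $p\ge c\sqrt n$ along a subsequence, and use the priors above. Here $k=m=2$, so the two mixtures coincide and $\Pi$ has the same mean under both. The prior means of $\vartheta$ differ by at least $cp/n$, while its prior standard deviations are $O(\sqrt p/n)$. Let $t_n$ be the midpoint of the two means. Since $s\le K/\sqrt n$, uniform normality would give $\liminf P(\tilde\vartheta>t_n)>1/2$ under mixture 1 and $\limsup P(\tilde\vartheta>t_n)<1/2$ under mixture 0. This is impossible, because the mixtures are equal.

\emph{Part (iii).} Sufficiency again follows from Theorem \ref{thm:est}. For necessity, take $d=r_0/(4\sqrt m)$ and give every group the law $P_d$. Its $\tau$-quantile is $q=\phi(d)\ge d^\kappa$, and $P_d(Y\le0)=\tau-d$.

Let $\hat F_g$ be the empirical distribution function of group $g$. Since $v$ is proportional to $w$, the vector $\hat\beta$ maximizes $T$. Comparing the values $0$ and $q$ in each coordinate gives
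\[
\hat\vartheta-T(\beta_0)\ge\frac1{\tau p}\sum_{g=1}^p\Big[\int_0^q\{\hat F_g(y)-\tau\}\,dy\Big]_+
\ge\frac{d^{1+\kappa}}{\tau p}\sum_{g=1}^pI\{\hat F_g(0)\ge\tau+d\}.
\]
Each indicator has mean at least some $c_3>0$ that does not depend on $m$. Indeed, the mean is positive for every $m$ and has a positive limit by the central limit theorem. The average of the indicators is therefore at least $c_3/2$ with probability at least $c_3/2$. Thus $V_n=\{\hat\vartheta-T(\beta_0)\}/s$ is nonnegative, and $P(V_n\ge c\gamma_n)\ge c_3/2$.

By F1, $S_n=\{T(\beta_0)-\vartheta\}/s$ converges to $N(0,1)$. If $S_n+V_n$ does too, then
\[
E\{\arctan(S_n+V_n)-\arctan S_n\}\to0 .
\]
As $V_n\ge0$ and $S_n$ is tight, $V_n\to0$ in probability. Hence $\gamma_n\to0$, which is the stated condition.
\end{proof}

\end{document}
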